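# Sharp Limits of Convex Programs for Mixed Linear Regression with One Estimate per Data Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hand and Joshi solve noiseless mixed linear regression on well-separated, balanced data by giving each data point its own coefficient vector and minimizing a sum of pairwise distances. We determine how much can be gained from any other convex function of these vectors, chosen independently of the measurements. For $m$ Gaussian measurements of $k$ equally likely orthonormal components, the probability that all $m$ vectors are recovered is at most
$$\left(\frac{2(1+\frac12+\dots+\frac1k)-1}{k}\right)^m .$$
This holds even if the objective is designed with knowledge of the components. With that knowledge, the bound can be approached for every mixture. On Gaussian data, three non-collinear components always make recovery exponentially unlikely, whereas for two components one fixed objective succeeds with $O(d)$ measurements per class in dimension $d$. For $k\ge6$ equal classes and $d\ge3$, no permutation-invariant convex objective raises the well-separation threshold from $1/(2k)$ to $1/(k-3)$, while one tailored to the components reaches $1/(k-1)$.

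*Keywords:* mixed linear regression; convex programming; lower bounds; exterior algebra.

## 1 Introduction

In noiseless mixed linear regression there are distinct components $\beta_1,\dots,\beta_k\in\mathbb R^d$ and hidden labels $\ell_1,\dots,\ell_m\in\{1,\dots,k\}$. One observes nonzero vectors $a_i\in\mathbb R^d$ and responses
$$b_i=a_i^\top\beta_{\ell_i}.$$
The $i$th measurement says that $\beta_{\ell_i}$ lies on the hyperplane $H_i=\{z:a_i^\top z=b_i\}$. We write $n_p$ for the size of class $p$ and assume $k\ge2$.

For Gaussian $a_i$ the problem is tractable. Chen, Yi and Caramanis [7] recover two components of comparable weight from $O(d)$ measurements by a lifted convex program. Tensor methods handle more components under conditioning assumptions [15]. Cao, Qi and Wang [5] recover any $k$ components in time polynomial in $d$, $k$ and the inverse of the smallest weight.

Hand and Joshi [11] take a more direct route, related to convex clustering [12] and to the segmentation of dynamical models [13]. They place a variable $z_i$ on each $H_i$ and minimize $\sum_{i,j}\|z_i-z_j\|_2$. Their guarantee covers every $k$, but it requires the hyperplanes of each class to be almost parallel. One may hope that a better objective would remove this requirement.

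Known negative results do not settle this. Dunlap and Mourrat [9] exhibit a failure of the sum-of-norms penalty in clustering. Barriers for whole classes of convex methods are known for the regression of a single vector, with convex penalties [6] or convex losses [8]. We know of no earlier bound covering all objectives in the variables of [11].

The present paper gives such a bound. In the worst case over mixtures, it is sharp for every number of classes and every number of measurements.

### 1.1 Convex Programs and Main Results

An *objective* is any closed convex function $F:(\mathbb R^d)^m\to\mathbb R\cup\{+\infty\}$. It is *symmetric* if it is invariant under permutations of its $m$ arguments. Consider the program
$$\text{minimize } F(z_1,\dots,z_m)\quad\text{subject to}\quad a_i^\top z_i=b_i,\quad i\in[m].\tag{1}$$
We say that $F$ *recovers point $i$* if (1) has a minimizer of finite value and every minimizer has $z_i=\beta_{\ell_i}$. It *recovers the data* if it recovers every point, that is, if $Z^\sharp=(\beta_{\ell_i})_{i\in[m]}$ is the unique minimizer. This is the notion of success in [11].

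In the *Gaussian model*, $a_i\sim N(0,I_d)$ and $\mathbb P(\ell_i=p)=w_p>0$, all independently. The objective is not random, but it may depend on the components and the weights. Let
$$\rho_k=\frac{2h_k-1}{k},\qquad h_k=1+\frac12+\dots+\frac1k .$$
Thus $\rho_1=\rho_2=1$, $\rho_3=8/9$, and $\rho_k\sim 2\log k/k$.

**Theorem 1.** *Consider the Gaussian model, and let $\varepsilon>0$.*

*(a) Suppose the components are orthonormal and $w_p=1/k$. For every objective $F$ and every $T\subseteq[m]$,*
$$\mathbb P(F\text{ recovers every point of }T)\le\rho_k^{|T|}.$$
*Moreover, $F$ recovers $(\rho_k+\varepsilon)m$ or more points with probability at most $e^{-2\varepsilon^2m}$.*

*(b) For any components and weights, there is a symmetric objective, depending on them, that recovers the points independently, each with probability at least $\rho_k-\varepsilon$.*

Consequently, for all $d\ge k\ge2$ and $m\ge1$,
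$$\min_{\beta,w}\ \sup_F\ \mathbb P(F\text{ recovers the data})=\left(\frac{2h_k-1}{k}\right)^m .$$

The failure is not special to orthonormal components.

**Theorem 2.** *In the Gaussian model, suppose $\beta_1,\beta_2,\beta_3$ form a nondegenerate triangle with angles $\theta_1,\theta_2,\theta_3$. Let $\eta=\min_{p\le3}w_p\theta_p/\pi$. Then*
$$\sup_F\ \mathbb P(F\text{ recovers the data})\le(1-\eta)^m,$$
*with equality if $k=3$.*

For two classes, a single objective works without knowledge of the components. It measures the smallest ellipsoid containing the $z_i$:
$$F_{\rm ell}(Z)=\min_{X,c}\left\{\operatorname{tr}X:\ X\succeq(z_i-c)(z_i-c)^\top\text{ for all }i\right\}.$$
By Schur complements, $F_{\rm ell}$ is convex and (1) becomes a semidefinite program.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k=2$, fix labels with $n=\min(n_1,n_2)\ge Cd$, and let the $a_i$ be independent $N(0,I_d)$ vectors. Then $F_{\rm ell}$ recovers the data with probability at least $1-Ce^{-n/C}$.*

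The rate $O(d)$ is already known for the lifted program of [7]. Theorem 3 shows that it is available within the family (1), so the obstruction begins at three classes.

We next turn to the deterministic setting of [11]. Let
$$v_{pq}=\frac{\beta_p-\beta_q}{\|\beta_p-\beta_q\|},\qquad v_p=\frac1{m-n_p}\sum_{q\ne p}n_qv_{pq},$$
and assume that every $n_p$ and $v_p$ is nonzero. The *aperture* $\alpha$ is the largest tangent of the angle between the lines $\mathbb Ra_i$ and $\mathbb Rv_{\ell_i}$. The data are *balanced* if, for each $p$, the sum of $a_i/(v_p^\top a_i)$ over class $p$ is parallel to $v_p$. Hand and Joshi prove that their objective recovers balanced data when the $a_i$ of each class span $\mathbb R^d$ and $\alpha<\frac12\min_p n_p/m$. For equal classes this reads $\alpha<1/(2k)$.

**Theorem 4.** *(a) If $\alpha\le\min_p n_p/(m-n_p)$, then the symmetric objective $\sum_i\sum_qn_q\|z_i-\beta_q\|$ recovers the data. For equal classes the condition is $\alpha\le1/(k-1)$.*

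*(b) Let $k\ge6$ and $d\ge3$, and let $n\ge2kd$ be even. There is a balanced data set with $n$ points per class and $\alpha<1/(k-3)$, in which the $a_i$ of each class span $\mathbb R^d$ and the measurements determine $Z^\sharp$, such that every objective fails to recover the data for some ordering of the measurements. In particular, no symmetric objective recovers it.*

So for large $k$, no change of objective improves the worst-case threshold of [11] by more than a factor $2+o(1)$.

### 1.2 Discussion and future work

In the Gaussian model, anyone who knows the components can read off every label almost surely. Theorems 1 and 2 grant this knowledge, so the loss comes from the form of the program. They cover pairwise penalties with any norms and fixed weights, the nuclear norm of $Z$, and convex side constraints. More data makes exact recovery less likely.

When $k$ is large, errors of constant size are also unavoidable.

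**Proposition 5.** *In the setting of Theorem 1(a), let $0<\delta<1/2$. For every $F$ and $i$, the probability that (1) has a minimizer and all minimizers satisfy $\|z_i-\beta_{\ell_i}\|\le\delta$ is at most $6k^{2\delta^2-1/2}$.*

These results have two limits. First, the Gaussian bounds require the data to enter only through the constraints in (1). Some restriction of this kind is necessary, since $\|Z-Z^\sharp\|$ is convex, but this one excludes data-dependent weights and the program of [7]. Second, the bounds concern the $z_i$ themselves, and do not rule out finding the components by further processing.

It would be interesting to bound the accuracy of the $k$-means step in [11] over all objectives. We also leave open how closely an objective that does not know the components can approach $\rho_k$.

### 1.3 Organization of the paper

Section 1.4 fixes notation. Section 2 proves Theorems 1 and 2, followed by the remaining statements. Section 3 evaluates the bounds.

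### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, $\hat v=v/\|v\|$, and $e_1,e_2,\dots$ for the standard basis. Data points are indexed by $i,j$ and classes by $p,q$. For a label vector $\ell\in[k]^T$, let $Z^\ell=(\beta_{\ell_i})_{i\in T}$.

## 2 Proof

An objective ranks the possible labelings. We show that recovery forces the true labeling to come first in a certain box, and then bound how often this happens by a dimension count.

The counting method follows Alon [1] and Balogh, Bollobás, Morris and Riordan [2]. Their boxes have prescribed side lengths and are otherwise free. Here each side must be one of two random sets, which calls for a different construction. The case of three classes was suggested by the bound on the Sperner capacity of the cyclic triangle [3, 4].

Fix $2\le r\le k$. A *type* is a pair $x=(p,M)$ with $p\in[r]$ and $M\subseteq[r]\setminus\{p\}$. Its two *sides* are
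$$B^+(x)=M\cup\{p\},\qquad B^-(x)=[r]\setminus M .$$
A data point with $\ell_i\in[r]$ has type $(\ell_i,M_i)$, where $M_i=\{q\in[r]:a_i^\top\beta_q<b_i\}$.

Given a linear order on $[r]^T$, call a family of types $x_i=(p_i,M_i)$, $i\in T$, *good* if there are signs $\sigma_i$ such that $(p_i)_{i\in T}$ is the least element of $\prod_{i\in T}B^{\sigma_i}(x_i)$.

**Lemma 1.** *Let $\beta_1,\dots,\beta_r$ be affinely independent. Fix $F$, a set $T\subseteq[m]$, and the measurements outside $T$. There is a linear order on $[r]^T$ such that, whenever the points of $T$ have labels in $[r]$ and are all recovered, their types are good.*

*Proof.* For $t\in\mathbb R$, let
$$K_t=\{(z_i)_{i\in T}:\ F(z_1,\dots,z_m)\le t\text{ for some }z_j\in H_j,\ j\notin T\}.\tag{2}$$
These sets are convex and increase with $t$. Hence the finite sets $\{\ell\in[r]^T:Z^\ell\in K_t\}$ form a chain. Choose a linear order in which each of them is an initial segment.

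Suppose the points of $T$ have label vector $\ell$ and are all recovered. Let $t$ be the optimal value of (1). Then
$$K_t\cap\prod_{i\in T}H_i=\{Z^\ell\}.$$
The polytope $P=\operatorname{conv}\{Z^{\ell'}:\ell'<\ell\}$ lies in $K_t$. It does not contain $Z^\ell$, because the points $Z^{\ell'}$, $\ell'\in[r]^T$, are the vertices of a product of simplices. Therefore the image of $P$ under $z\mapsto(a_i^\top z_i-b_i)_{i\in T}$ misses the origin. By separation, there is $\nu\in\mathbb R^T$ with
$$\sum_{i\in T}\nu_i\,(a_i^\top\beta_{\ell'_i}-b_i)>0\qquad\text{for all }\ell'<\ell.\tag{3}$$
Let $\sigma_i=+$ if $\nu_i\ge0$, and $\sigma_i=-$ otherwise. If $\ell'\in\prod_iB^{\sigma_i}(x_i)$, every term in (3) is nonpositive. So this box contains $\ell$ and nothing earlier. ∎

For $0\le s\le r-1$, let $\mathcal X_s$ be the set of types with $|M|=s$. Define
$$c_r(s)=\frac1{s+1}+\frac1{r-s}-\frac1r,\qquad \operatorname{ht}(p,M)=\sum_{q\in M}\big((q-p)\bmod r\big).$$

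**Lemma 2.** *There is a space $V_s$ of real functions on $\mathcal X_s$, with $\dim V_s\le c_r(s)|\mathcal X_s|$, that contains functions $f_x^\sigma$ for $x=(p,M)\in\mathcal X_s$ and $\sigma\in\{+,-\}$ such that:*

1. *$f_x^\sigma(x)\ne0$.*
2. *If $f_x^\sigma(p',M')\ne0$, then $p'\in B^\sigma(x)$.*
3. *If $f_x^\sigma(p,M')\ne0$ and $M'\ne M$, then $\operatorname{ht}(p,M')>\operatorname{ht}(p,M)$.*

*Proof.* Let $E\subset\mathbb R^r$ be the subspace of vectors with coordinate sum zero. Its exterior power $\Lambda=\bigwedge^sE$ has dimension $N=\binom{r-1}s$, and $|\mathcal X_s|=rN$.

Read indices modulo $r$ and put $u_q=e_q-e_{q-1}$. For each $s$-set $M\subseteq[r]$, let $y_M=\bigwedge_{q\in M}u_q$, with factors in increasing order. For every $p$, the vectors $\{u_q:q\ne p\}$ form a basis of $E$. Hence $\{y_M:p\notin M\}$ is a basis of $\Lambda$.

For an $(s+1)$-set $L$ and $p\in L$, the vectors $\{e_q-e_p:q\in L\setminus\{p\}\}$ form a basis of a lattice that does not depend on $p$. Their wedge product is therefore independent of $p$ up to sign. Fix a sign and call it $\omega_L$.

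For $x'=(p',M')\in\mathcal X_s$, we write one element of $\Lambda$ in two ways:
$$\sum_{|L|=s+1}\varphi_L(x')\,\omega_L=\bigwedge_{q\in M'}(e_q-e_{p'})=\sum_{|M|=s}\psi_M(x')\,y_M.\tag{4}$$
On the left, $\varphi_L(x')$ is the appropriate sign if $L=M'\cup\{p'\}$, and is zero otherwise. On the right, we expand in the basis $\{y_M:p'\notin M\}$, and set $\psi_M(x')=0$ if $p'\in M$.

To compute the right side, substitute
$$e_q-e_{p'}=u_{p'+1}+u_{p'+2}+\dots+u_q .$$
Each term of the expansion replaces every $q\in M'$ by an index in the cyclic interval $p'+1,\dots,q$. This lowers the height unless no index changes. Thus $\psi_{M'}(x')=\pm1$, and any other $M$ with $\psi_M(x')\ne0$ satisfies $\operatorname{ht}(p',M)<\operatorname{ht}(p',M')$.

For $x=(p,M)$, set $f_x^+=\varphi_{M\cup\{p\}}$ and $f_x^-=\psi_M$. We have just verified properties 1–3 for $f_x^-$. They hold for $f_x^+$ because it is nonzero exactly when $M'\cup\{p'\}=M\cup\{p\}$.

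Let $V_s$ be the span of all the $\varphi_L$ and $\psi_M$, and form the matrix with these functions as columns. By (4), each row lies in the kernel of the linear map
$$(\xi,\zeta)\mapsto\sum_L\xi_L\omega_L-\sum_M\zeta_My_M ,$$
which is onto $\Lambda$. Since row rank equals column rank,
$$\dim V_s\le\binom r{s+1}+\binom rs-N=rN\,c_r(s).\qquad∎$$

**Lemma 3.** *For every linear order on $[r]^T$ and all $(s_i)_{i\in T}$, the proportion of good families in $\prod_i\mathcal X_{s_i}$ is at most $\prod_ic_r(s_i)$.*

*Proof.* For each good family $x$, choose signs that witness this, and let
$$f_x(x')=\prod_{i\in T}f^{\sigma_i}_{x_i}(x_i').$$
Then $f_x\in\bigotimes_iV_{s_i}$ and $f_x(x)\ne0$.

Suppose $f_x(x')\ne0$ with $x'\ne x$, and let $\ell,\ell'$ be the label vectors of $x,x'$. By property 2, $\ell'$ lies in the box of $x$, so $\ell'\ge\ell$. If $\ell'=\ell$, property 3 gives $\sum_i\operatorname{ht}(x_i')>\sum_i\operatorname{ht}(x_i)$.

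Sort the good families by label vector, and then by total height. The matrix $(f_x(x'))$ indexed by good families is triangular with nonzero diagonal. So the $f_x$ are linearly independent, and their number is at most $\prod_i\dim V_{s_i}$. ∎

The next lemma supplies the matching objectives. Let $C_0=\emptyset$, let $C_p=\operatorname{conv}\{\beta_1,\dots,\beta_p\}$, and define
$$\phi_\lambda(z)=\sum_{q=1}^k\lambda^q\operatorname{dist}(z,C_q).$$

**Lemma 4.** *If a hyperplane $H$ contains $\beta_p$ and misses $C_{p-1}$, then $\beta_p$ is the unique minimizer of $\phi_\lambda$ on $H$ for all large $\lambda$.*

*Proof.* There are a unit normal $a$ of $H$ and $\kappa\in(0,1]$ such that $a^\top(\beta_p-y)\ge\kappa\|\beta_p-y\|$ for $y=\beta_1,\dots,\beta_p$. By convexity this holds for all $y\in C_p$. For $z\in H$ and $y\in C_p$,
$$\|z-y\|\ge a^\top(\beta_p-y)\ge\kappa\big(\|z-\beta_p\|-\|z-y\|\big).$$
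Hence $\operatorname{dist}(z,C_p)\ge\frac\kappa2\|z-\beta_p\|$. The terms of $\phi_\lambda$ with $q\ge p$ vanish at $\beta_p$, and distance functions are 1-Lipschitz. Therefore
$$\phi_\lambda(z)-\phi_\lambda(\beta_p)\ge\Big(\frac\kappa2\lambda^p-\sum_{q<p}\lambda^q\Big)\|z-\beta_p\|.$$
The coefficient is positive once $\lambda>1+2/\kappa$. ∎

*Proof of Theorem 1.* (a) Condition on the measurements outside $T$, and apply Lemma 1 with $r=k$. For each $i$, the numbers $a_i^\top\beta_1,\dots,a_i^\top\beta_k$ are independent standard Gaussians, and $\ell_i$ is uniform and independent of them. So $s_i=|M_i|$ is uniform on $\{0,\dots,k-1\}$. Given the $s_i$, the types are independent and uniform on the sets $\mathcal X_{s_i}$. Lemma 3 gives
$$\mathbb P(F\text{ recovers every point of }T)\le\Big(\frac1k\sum_{s=0}^{k-1}c_k(s)\Big)^{|T|}=\rho_k^{|T|}.$$

The tail bound follows as in [14]. If $R$ is the number of recovered points and $u\ge0$, then
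$$\mathbb E(1+u)^R=\sum_{T\subseteq[m]}u^{|T|}\,\mathbb P(F\text{ recovers every point of }T)\le(1+u\rho_k)^m .$$
Thus the positive exponential moments of $R$ are at most those of a binomial variable, and the Chernoff–Hoeffding bound applies.

(b) The objective $\sum_i\phi_\lambda(z_i)$ is coercive and separable, so it recovers the points independently. By Lemma 4 and Fatou's lemma, the lower limit as $\lambda\to\infty$ of the probability of recovering a point is at least
$$S=\sum_pw_p\,\mathbb P(\text{the hyperplane through }\beta_p\text{ with Gaussian normal misses }C_{p-1}).\tag{5}$$
We may order the components as we like. We show by induction that any $r$ components of total weight $W$ have an ordering with $S\ge\rho_rW$. This is clear for $r=1$.

For $r\ge2$, let $\gamma_p$ be the probability that $a^\top\beta_p$ is the largest or the smallest of the $r$ projections onto a Gaussian vector $a$. Ties have probability zero, so $\sum_p\gamma_p=2$. Put $t_p=\rho_{r-1}-\gamma_p$. The identity $r\rho_r=(r-1)\rho_{r-1}+2/r$ and the inequality $\rho_{r-1}\ge2/r$ give
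$$\sum_pt_p=r\rho_{r-1}-2=r^2(\rho_{r-1}-\rho_r)\ge0 .$$
Some $p$ satisfies $w_pt_p\le W(\rho_{r-1}-\rho_r)$. This is immediate if some $t_p\le0$. Otherwise, the AM–GM inequality gives
$$\min_pw_pt_p\le\Big(\prod_pw_p\prod_pt_p\Big)^{1/r}\le\frac Wr\cdot\frac{\sum_pt_p}r=W(\rho_{r-1}-\rho_r).$$
Place this component last, and order the others by induction. Then
$$S\ge w_p\gamma_p+\rho_{r-1}(W-w_p)=\rho_{r-1}W-w_pt_p\ge\rho_rW.\qquad∎$$

*Proof of Theorem 2.* For $p\le3$, a hyperplane through $\beta_p$ with Gaussian normal strictly separates the other two vertices with probability $\theta_p/\pi$. When a point of class $p$ has this property, mark it with probability $\eta\pi/(w_p\theta_p)$, using an independent coin.

Each point is then marked with probability $3\eta$. Given that it is marked, its label is uniform on $[3]$. By the symmetry $a_i\mapsto-a_i$, its type for $r=3$ is uniform on $\mathcal X_1$.

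Condition on the set $T$ of marked points and on the measurements outside $T$. Lemmas 1 and 3 bound the probability of recovery by $c_3(1)^{|T|}=(2/3)^{|T|}$. Averaging over $T$ gives $(1-3\eta+2\eta)^m=(1-\eta)^m$.

If $k=3$, place last a vertex that minimizes $w_p\theta_p$. Then (5) equals $1-\eta$, which proves equality. ∎

### 2.1 Approximate Recovery

*Proof of Proposition 5.* Condition on all measurements except the $i$th, and define $K_t\subseteq\mathbb R^d$ by (2) with $T=\{i\}$. Let $D_q$ be the closed ball of radius $\delta$ about $\beta_q$. Renumber the classes so that each set $\{q:K_t\cap D_q\ne\emptyset\}$ is an initial segment.

Suppose $\ell_i=p$, and let $J=\{t:K_t\cap D_p\ne\emptyset\}$. On the event in the statement, the optimal value $t^*$ lies in $J$. Fix $t\in J$ and points $y_q\in K_t\cap D_q$ for $q<p$. Their convex hull misses $D_p$, since the inner product with $\beta_p$ is at most $\delta$ on the hull and at least $1-\delta$ on $D_p$.

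If the event occurs with $t^*\ge t$, then $H_i\cap K_t\subseteq D_p$, so $H_i$ misses this hull. Hence the numbers $a_i^\top(y_q-\beta_p)$, $q<p$, are all negative or all positive. The two cases have equal probability, so we bound the first.

Put $g_q=a_i^\top\beta_q$ and $\tau=2\delta\sqrt{\log k}$. By the Gaussian tail bound, $a_i^\top y_q\ge g_q-\tau$ for all $q<p$, except with probability at most $1/k$. Outside this exception, the first case implies $g_p+\tau>\max_{q<p}g_q$. A change of measure and the Cauchy–Schwarz inequality give
$$\mathbb P\Big(g_p+\tau>\max_{q<p}g_q\Big)=\mathbb E\Big[e^{\tau g_p-\tau^2/2}\,\mathbf 1\{g_p>\max_{q<p}g_q\}\Big]\le\frac{e^{\tau^2/2}}{\sqrt p}=\frac{k^{2\delta^2}}{\sqrt p}.$$

The resulting bound $2/k+2k^{2\delta^2}/\sqrt p$ does not depend on $t$. We remove the condition $t^*\ge t$ by taking $t=\min J$ if it exists, and $t\downarrow\inf J$ otherwise. Averaging over $p$ gives at most $2/k+4k^{2\delta^2-1/2}\le6k^{2\delta^2-1/2}$. ∎

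### 2.2 Two Classes

*Proof of Theorem 3.* After a translation, rotation and dilation of the $z_i$, we may assume that the components are $\pm e_1$. Write $a_i=(t_i,g_i)$ with $g_i\in\mathbb R^{d-1}$. Almost surely, every $t_i$ is nonzero and any $d$ of the $a_i$ are linearly independent.

For either class, let $I$ be the set of its points with $|t_i|\ge3$. If $C$ is large enough, then with the stated probability both classes have the following properties:

- $|I|\ge n/400\ge3d$;
- $\big\|\sum_{i\in I}g_ig_i^\top\big\|\le2|I|$;
- for every $v\in\mathbb R^{d-1}$, at least $|I|/3$ points of $I$ satisfy $t_ig_i^\top v\le0$.

The first is a Chernoff bound, since $\mathbb P(|t_i|\ge3)>1/400$. Given the $t_i$, the vectors $\operatorname{sign}(t_i)g_i$ are independent standard Gaussians. So the second is the usual bound on the norm of a Gaussian matrix, and the third is the Vapnik–Chervonenkis inequality for half-spaces.

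Clearly $F_{\rm ell}(Z^\sharp)\le1$. Let $Z$ be feasible with $F_{\rm ell}(Z)\le1$, as witnessed by
$$X=\begin{pmatrix}X_{11}&x^\top\\x&Y\end{pmatrix}\succeq0,\qquad c=(c_1,c').$$
Choose $\sigma\in\{\pm1\}$ with $\sigma c_1\le0$. The points in the class of $\sigma e_1$ satisfy $(\sigma t_i-a_i^\top c)^2\le a_i^\top Xa_i$. Expanding, and using $X_{11}\le1-\operatorname{tr}Y$ and $\sigma c_1\le0$, we get
$$t_i^2\operatorname{tr}Y+(a_i^\top c)^2\le2t_ig_i^\top(x+\sigma c')+g_i^\top Yg_i .$$
Sum over the set $J$ of those $i\in I$ for which the first term on the right is nonpositive. Since $|J|\ge|I|/3$ and $t_i^2\ge9$,
$$3|I|\operatorname{tr}Y+\sum_{i\in J}(a_i^\top c)^2\le2|I|\operatorname{tr}Y .$$
Thus $Y=0$, and $c=0$ because $|J|\ge d$. Now $z_iz_i^\top\preceq X$ forces $z_i\in\mathbb Re_1$ for every $i$. As $t_i\ne0$, feasibility gives $Z=Z^\sharp$. ∎

### 2.3 The Well-Separation Threshold

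Part (a) adapts the subgradient estimate of [11, Lemma 1]. Part (b) averages over permutations, a familiar obstacle to convex relaxations of latent variable models [10]. Here the average must also stay on the measurement hyperplanes.

*Proof of Theorem 4.* (a) Let $\phi(z)=\sum_qn_q\|z-\beta_q\|$. Suppose $\ell_i=p$, and let $\Delta\ne0$ be orthogonal to $a_i$. Since $\|v_p\|\le1$, we have $|v_p^\top\Delta|\le\alpha(1+\alpha^2)^{-1/2}\|\Delta\|$. Hence
$$\phi(\beta_p+\Delta)-\phi(\beta_p)\ge n_p\|\Delta\|+(m-n_p)v_p^\top\Delta>0 .$$
So $\beta_p$ is the unique minimizer of $\phi$ on $H_i$.

(b) *The components.* We work in the first three coordinates. Let $N=k-3$, let $\zeta=\sqrt{N^2-4}$, and let $u=(0,-2,\zeta)/N$, a unit vector. For large $R$, put
$$\beta_1=e_1,\qquad\beta_2=-e_1,\qquad\beta_3=Re_2,\qquad\beta_p=-(R^2+p)u\quad(4\le p\le k).$$
As $R\to\infty$,
$$(k-1)v_1\to(1,-3,\zeta),\qquad(k-1)v_2\to(-1,-3,\zeta),\qquad(k-1)v_3\to(0,0,\zeta).$$
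For $p\ge4$, the number $(k-1)u^\top v_p$ is an integer plus $\sum_{q\le3}u^\top v_{pq}$. The latter sum lies in $(-3,-2)$ for large $R$, so $v_p\ne0$.

Consider the normals
$$a_1^*=(-1/R,-3,\zeta),\qquad a_2^*=(1/R,-3,\zeta),\qquad a_3^*=(1/R,0,\zeta).$$
For each $p\le3$, the hyperplane through $\beta_p$ with normal $a_p^*$ strictly separates the other two vertices of the triangle $\beta_1\beta_2\beta_3$. Indeed, the two values of $a_p^{*\top}(\beta_q-\beta_p)$ are $2/R$ and $1/R-3R$ for $p=1,2$, and they are $\pm1/R$ for $p=3$.

The tangent of the angle between $a_p^*$ and $v_p$ tends to $(N^2+5)^{-1/2}$ for $p=1,2$, and to $0$ for $p=3$. Fix $R$ so large that all three tangents are below $1/N$.

*The measurements.* In class $p$, use $n/2$ pairs of normals $\hat v_p\pm x$, where $x\perp v_p$ and $\|x\|<1/N$. Such data are balanced and have $\alpha<1/N$. For $p\le3$, choose one normal close enough to the direction of $a_p^*$ that the separation persists. Call these three measurements *special*.

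These conditions are open, so we can choose the vectors $x$ generically. Then any $d$ of the normals $\hat v_p+x$ in one class are independent, and no hyperplane contains two components.

Suppose a set of $k$ points meets every hyperplane. For each $p$, one of these points lies on at least $d$ of the $n/2\ge kd$ hyperplanes with normals $\hat v_p+x$, and so equals $\beta_p$. Thus the measurements determine the components, and hence $Z^\sharp$.

*Failure of every objective.* Given $F$, list the special measurements first. Among their six orderings, choose one that maximizes $F(Z^\sharp)$.

The special hyperplane of class $p$ meets the opposite edge of the triangle at a point $\sum_qP_{pq}\beta_q$, where $P$ is a $3\times3$ stochastic matrix with zero diagonal. Let $\mu$ be a stationary distribution of $P$. The matrix
$$D=I+\operatorname{diag}(\mu)(P-I)$$
is nonnegative, and its row and column sums equal one.

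In $Z^\sharp$, replace the special entry $\beta_p$ by
$$\sum_qD_{pq}\beta_q=(1-\mu_p)\beta_p+\mu_p\sum_qP_{pq}\beta_q .$$
The resulting point $Z$ is feasible, and it differs from $Z^\sharp$ because $\mu\ne0$. By Birkhoff's theorem, $Z$ is a convex combination of the six rearrangements of $Z^\sharp$. Hence $F(Z)\le F(Z^\sharp)$, and $Z^\sharp$ is not the unique minimizer. ∎

## 3 Numerical Results

The values below are computed from the theorems; no simulation is involved.

| $k$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\rho_k$ | 1 | 0.889 | 0.792 | 0.713 | 0.486 | 0.094 |

The first synthetic experiment of [11] uses three orthonormal components and $m=48$. With Gaussian measurements and independent uniform labels in place of its well-separated data, no objective would succeed with probability above $(8/9)^{48}\approx0.0035$.

For $100$ equal classes, the guarantee of [11] holds below aperture $1/200$. Theorem 4 places the worst-case limit for symmetric objectives tailored to the components between $1/99$ and $1/97$.
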